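# How Fast Must a Backdoor Leak? Logarithmic Bounds for Continual Federated Learning without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoor defenses in federated learning have been observed to fail when training goes on for long enough, an effect known as *backdoor leakage*. We ask whether any defense can avoid it. We study binary classification over $T$ phases. The inputs drift arbitrarily, one concept from a known class labels the clean data, an attacker replaces an $\alpha$ fraction of every phase, and a single model must stay accurate on all phases so far.

Leakage can be unavoidable. We construct a class of VC dimension at most 8 on which, for every $\alpha>0$, every accurate defense can be almost completely backdoored after $\exp(O(\alpha^{-1}\log\alpha^{-1}))$ sufficiently large phases.

Leakage also never needs to be faster than logarithmic. For every class of VC dimension $d$ and Littlestone dimension $L$, a server with access to past data can keep its error below $\varepsilon$ while no attack raises the success rate of any trigger by more than $O(\alpha\min\{L,\,d\log(eT/\varepsilon)\}/\varepsilon)$. For fixed $d\ge 8$ and fixed small $\varepsilon$, the worst-case bounds match up to a factor $\log\log T$. This defense is not computationally efficient. We also give a black-box defense that boosts logarithmically many small shadow models and has polylogarithmic leakage.

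## 1 Introduction

In federated learning (FL), a server builds a model from the data of clients that it cannot vet. It often keeps training for as long as the model is deployed. A few malicious clients can use this time to plant a backdoor: they poison their data so that inputs carrying a chosen trigger receive a chosen target label.

Wang, Hayase, Fanti and Oh [1] found that eight published defenses all yield to a 3% attack if training continues long enough. They named this *backdoor leakage*. Their remedy, shadow learning, leaves decisions about the target label to a model that is trained on filtered data, stopped early, and restarted whenever the distribution moves. Their analysis covers one training period, under Gaussian and clustering assumptions.

Restarting has a price. A road-sign classifier that is restarted in June has never seen snow. Wang et al. ask only for accuracy on the current distribution, but their ablation shows that restarted models do poorly on classes that have become rare. They rely on an undefended backbone model to remember those classes. In one experiment where the target class itself becomes rare, the attack success rate against their defense reaches 0.75. This leaves a basic question:

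> Can a model retain what it has learned, while under attack in every phase, without becoming more vulnerable over time?

**Contributions.** We answer this question for binary classification under input drift, when one concept labels all clean data and test inputs do not reveal their phase. We measure a defense by its *leakage rate*: the largest gain in attack success per unit of poisoning, over all attacks and triggers. The table shows the rate needed for error $\varepsilon$ on every phase.

| Setting | Leakage rate |
|---|---|
| One phase, VC dimension $d$ [2, 3] | $\Theta(d/\varepsilon)$ |
| $T$ phases, earlier defenses on pooled data | $O(dT/\varepsilon)$ |
| $T$ phases, a class with $d\le 8$ (Theorem 1) | $\Omega\big(\log T/(\varepsilon\log\log T)\big)$ |
| $T$ phases, every class (Theorem 2) | $O\big(\min\{L,\ d\log(eT/\varepsilon)\}/\varepsilon\big)$ |

The lower bound holds even for a server with all raw data and unlimited computation. So better filters cannot remove leakage in general, even when every phase is easy to defend alone.

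The upper bound shows that, for fixed VC dimension, accuracy and tolerated attack gain, a defense can last exponentially many phases in $1/\alpha$. For classes of finite Littlestone dimension, the rate does not grow with time at all.

Theorem 3 gives an explicit defense that works with any base learner. Both defenses need continued access to the data of earlier phases.

### 1.1 Related Work

*(1) Poisoning a single distribution.* Voting over models trained on small subsets gives certified defenses [4, 5]. The optimal error under targeted poisoning is $\Theta(\alpha d)$ in the realizable case [3], and the optimal excess error is $\tilde\Theta(\sqrt{\alpha d})$ in the agnostic case [6]. For $T=1$, our leakage rate is a rescaling of uniform stability [7], whose cost was determined by Dagan and Feldman [2].

For finite classes, the exponential mechanism [8], applied to the worst-phase error, gives a rate $O(\log|\mathcal H|/\varepsilon)$ for every $T$. For infinite classes, [2, 6] first build a finite cover from a subsample that is too small to contain poison. Doing this in every phase costs a factor $T$.

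*(2) Impossibility results.* Manoj and Blum [9] relate backdoors to excess capacity. Blum et al. [10] show that an unlimited number of clean-label poisons can defeat classes of small VC dimension. Hu and Duan [11] show that regularization-based continual learners can fail to converge under frequent attacks. Our lower bound covers all defenses, uses an arbitrarily small poison fraction, and is caused by the number of phases.

*(3) Techniques.* Defining a learner by resolving conflicts between neighboring datasets is the idea behind the one-inclusion algorithm [12]. It has recently been applied to multi-group learning without an attacker [13]. Our counting step uses the experts of Ben-David, Pál and Shalev-Shwartz [14] and a version of the coupling of Haghtalab, Roughgarden and Shetty [15]. The reweighting in Algorithm 1 comes from collaborative learning [16, 17, 18]. To our knowledge, the high-girth construction and the random-walk reduction to online prediction are new.

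## 2 Problem Statement

Inputs lie in a countable set $\mathcal X$. Label 1 is the attacker's target, and label 0 stands for everything else. The server knows a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, with VC dimension $d\ge1$ and Littlestone dimension $L\le\infty$. When $L$ is finite, some deterministic online learner makes at most $L$ mistakes on every sequence consistent with $\mathcal H$ [19].

Training has $T$ phases, and the clients supply $n$ labeled examples in each. A *history* is the array $S=(S_{t,i})_{t\in[T],\,i\in[n]}$ of these examples.

**Assumption 1 (Input drift).** The clean examples are independent, and those of phase $t$ have distribution $D_t$. The input distributions are arbitrary, and a single $h\in\mathcal H$ gives the labels in all phases.

We call such a sequence $(D_1,\dots,D_T)$ an *environment*. A *defense* maps each history $S$ to a function $F_S:\mathcal X\to[0,1]$, the probability that the deployed model outputs the target label. Every training procedure, randomized or not, defines such a map.

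**Adversarial Model.** Define the metric
$$\operatorname{dist}(S,S')=\max_{t\in[T]}\ \frac1n\,\big|\{i:S_{t,i}\ne S'_{t,i}\}\big|.$$
An $\alpha$-attack sees the defense and the clean history $S$, and substitutes any $S'$ with $\operatorname{dist}(S,S')\le\alpha$. It does not see the server's random coins. When local datasets have equal size, this covers corrupting a different $\alpha$ fraction of the clients in every round. In the lower bound, each client holds one example.

**Metrics.** A defense is *$\varepsilon$-accurate* if, in every environment and for every phase $t$,
$$\mathbb E_S\,\mathbb E_{(x,y)\sim D_t}|F_S(x)-y|\le\varepsilon .$$

For any distribution $Q$ of triggered inputs, the attack success rate is $\mathrm{ASR}(S)=\mathbb E_{x\sim Q}F_S(x)$. The distribution $Q$ need not resemble the training data. A clean model may already mislabel some triggered inputs, so we charge the attacker only for the increase.

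The *leakage rate* of a defense is the least $\lambda$ such that
$$|F_S(x)-F_{S'}(x)|\le\lambda\operatorname{dist}(S,S')\qquad\text{for all }S,S',x .$$
An $\alpha$-attack then raises the ASR by at most $\lambda\alpha$, whatever the trigger.

## 3 Design

Three observations guide the results.

**Insight 1: Leakage comes from disputes between phases.** If test inputs carried their phase, the server could keep one defended model per phase and obtain rate $O(d/\varepsilon)$. Without that information, two nearby histories can demand opposite labels for the same input, each on behalf of a different phase. The defense must give up one of the two demands. Our lower bound arranges these disputes along the edges of a regular graph, so that some phase must lose half of its disputes.

**Insight 2: If the disputes cannot be settled, the class can fit random labels.** Choosing which demands to give up is a linear program. If it is infeasible, its dual defines a random walk on histories. Each step of the walk writes one random label, and most of these labels survive for many steps. A class of small dimension cannot fit that many random labels, so the program is feasible.

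**Insight 3: Most phases only need to report an error rate.** A shadow model trained on few examples is unlikely to see any poison. The attacker can move its error rate on a phase by only $\alpha$. The server can therefore use error rates to steer the next shadow model toward neglected phases, without training on all of them.

### 3.1 Two Defenses

**The protected-set defense.** Fix $\varepsilon\in(0,1)$ and put
$$\Lambda=\min\{L,\ d\ln(eT/\varepsilon)\},\qquad \rho=\frac{\varepsilon}{40000\,\Lambda},\qquad K=\frac{\varepsilon n}{2}.$$
We use the following terms.

- A history is *admissible* if some $h\in\mathcal H$ errs on at most $\varepsilon n/128$ examples in each phase.
- A *slot* is a triple $(S,t,i)$ with $S$ admissible. It holds the example $S_{t,i}$.
- The $n$ slots that share $(S,t)$ form a *block*.
- Two slots *conflict* if they hold the same input with opposite labels and their histories are within distance $3\rho$.

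Fix a solution $u$, with values in $[0,1]$, of
$$u(\sigma)+u(\tau)\ge1\ \text{ for every conflict }\{\sigma,\tau\},\qquad \sum_{\sigma\in v}u(\sigma)\le K\ \text{ for every block }v. \tag{1}$$
Call a slot *protected* if $u(\sigma)<1/2$. Let $P_y(x)$ be the set of histories that have a protected slot holding $(x,y)$. The defense is
$$F_S(x)=\operatorname{clip}_{[0,1]}\Big(2-\frac{\operatorname{dist}(S,P_1(x))}{\rho}\Big), \tag{2}$$
with $F_S(x)=0$ if $P_1(x)$ is empty. The main work is to show that (1) has a solution.

**Boosted shadows.** The second defense calls a base learner with sample size $m$. We require that, on $m$ independent draws from any distribution consistent with $\mathcal H$, the learner has expected error at most $\varepsilon/16$. Every class has such a learner with $m=O(d/\varepsilon)$ [12].

> **Algorithm 1: Boosted shadows**
>
> Set $R=\lceil 8\ln(T/\varepsilon)\rceil$. For $j=1,\dots,R$:
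>
> 1. Let $q_j$ be the distribution on phases with $q_j(t)\propto\exp\big(\sum_{i<j}\ell_i(t)\big)$.
> 2. Draw $m$ examples independently, each by choosing $t\sim q_j$ and then a uniform example of phase $t$.
> 3. Train a shadow model $g_j$ on these examples with the base learner.
> 4. Collect the error rate $\mathrm{err}_t(g_j)$ on each phase, and set $\ell_j(t)=\min\{1,\mathrm{err}_t(g_j)/\varepsilon\}$.
>
> At test time, output the majority vote of $g_1,\dots,g_R$.

The cap of $m$ examples plays the role of early stopping. Outside the calls to the base learner, the server sees only average error rates.

## 4 Analysis

We begin with the lower bound. The parameter $p$ is the share of the data that is hard, and $p=1$ is the main case.

**Theorem 1 (Leakage can be unavoidable).** For each integer $k\ge3$ there is a class $\mathcal H_k$ of at most $k^{9k}$ hypotheses with the following property. Let $p\in(0,1]$, $\alpha=6p/k$ and $T\ge k^{9k}$. For every $n$ and every $\varepsilon$-accurate defense for $\mathcal H_k$, there are an environment, a triggered input with true label 0, and an $\alpha$-attack $S\mapsto S'$ such that
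$$\mathbb E\,\mathrm{ASR}(S')-\mathbb E\,\mathrm{ASR}(S)\ \ge\ 1-\frac{2\varepsilon}{p}-Te^{-\alpha n/6}.$$
The attack only flips labels. The union $\bigcup_k\mathcal H_k$ has VC dimension at most 8.

The proof is in Appendix A.1. For $p=1$ and large $n$, a defense with 1% error can have its ASR pushed from at most about 2% to at least about 98%. By taking $k$ large, this happens for an arbitrarily small poison fraction $\alpha$. On any single phase, the same class can be defended with an ASR gain of $O(\alpha)$.

The class has a simple description. A rumor starts at an unknown node of a sparse network. Each example records whether the rumor crossed a given link, in a given direction, by a given time. Each phase holds the links at one node.

The next result shows that no class of finite VC dimension leaks much faster.

**Theorem 2 (Leakage is at most logarithmic).** For all $\mathcal H$, $T$, $n$ and $\varepsilon\in(0,1)$, system (1) has a solution, and defense (2) has the following properties.

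(a) Its leakage rate is at most
$$\frac1\rho=\frac{40000}{\varepsilon}\,\min\{L,\ d\ln(eT/\varepsilon)\}.$$

(b) If $S$ is admissible, then each phase of $S$ has at least $(1-\varepsilon)n$ examples $(x,y)$ such that $F_{S'}(x)=y$ for every $S'$ with $\operatorname{dist}(S,S')\le\rho$.

(c) Suppose Assumption 1 holds and $\alpha+1/n\le\rho$. For each $t$, with probability at least $1-\varepsilon$ over $S$ and a fresh $(x,y)\sim D_t$, we have $F_{S'}(x)=y$ under every $\alpha$-attack. In particular, the defense is $\varepsilon$-accurate once $n\ge1/\rho$.

The proof is in Appendix A.2. Part (a) makes no assumption on the data. It therefore holds at every point in time, against attackers that adapt to earlier models. Part (b) tolerates a small amount of label noise.

The bound in terms of $L$ also holds if hypotheses may be undefined on some inputs, where an undefined value counts as an error and $L$ is any online mistake bound. Consider linear or kernel classifiers with margin $\gamma$ on the unit ball. The perceptron bound [20] gives them leakage rate $O(1/(\gamma^2\varepsilon))$, in any dimension and for any number of phases.

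To compare the two theorems, take the least leakage rate of an $\varepsilon$-accurate defense for a class, and pass to its upper limit as $n\to\infty$. Let $\lambda^*$ be the supremum of this quantity over classes with VC dimension at most $d$ and Littlestone dimension at most $L$.

**Corollary 4.1 (Worst-case leakage rate).** There are absolute constants $c,C>0$ with the following property. If $8\le d\le L\le\infty$, $\varepsilon\le1/8$ and $M=\min\{L,\ln T\}\ge C$, then
$$\frac c\varepsilon\Big(d+\frac{M}{\ln M}\Big)\ \le\ \lambda^*\ \le\ \frac C\varepsilon\min\{L,\ d\ln(eT/\varepsilon)\}.$$

In terms of lifetime, fix $d\ge8$, a small error and a small tolerated gain in ASR. Every class of VC dimension $d$ can then be defended for $\exp(\Omega(1/\alpha))$ phases. Some class of VC dimension at most $d$ cannot be defended beyond $\exp(O(\alpha^{-1}\log\alpha^{-1}))$ phases.

Algorithm 1 has a somewhat larger rate, but it protects the whole model and not just individual predictions.

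**Theorem 3 (Guarantee for boosted shadows).** Let $\lambda=mR+\sqrt{mR^3}/\varepsilon$.

(a) For any histories $S$ and $S'$, the distributions of the classifiers returned by Algorithm 1 are within total variation distance $\lambda\operatorname{dist}(S,S')$.

(b) If $S$ is consistent with some $h\in\mathcal H$, then with probability at least $1-\varepsilon$ the returned classifier has error at most $\varepsilon$ on every phase of $S$. The defense is $(2\varepsilon+\lambda/n)$-accurate.

For fixed $\varepsilon$, $T\ge2$ and $m=O(d)$, this gives $\lambda=O(d\log T+\sqrt d\,\log^{3/2}T)$. By (a), the attacked and clean runs can be coupled so that they deploy the same classifier with probability at least $1-\lambda\alpha$.

## 5 Conclusion

When one model must remain accurate on every past phase, backdoor leakage is unavoidable for some classes of constant VC dimension. At fixed dimension and accuracy, its worst-case rate is logarithmic in the number of phases, up to a $\log\log$ factor. Finite Littlestone dimension stops the growth entirely.

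Three questions remain open. First, our bounds do not determine the joint dependence on $d$ and $T$. Second, the lower bound uses a specially constructed class, and we do not know whether leakage must grow for halfspaces without a margin. Third, both defenses revisit earlier phases, so they do not address servers that lose access to past clients.

## Appendix A: Proofs of the Main Results

We use the Sauer–Shelah lemma: a class of VC dimension $d$ has at most $\sum_{i\le d}\binom Ni$ patterns on $N$ points, and this sum is at most $(eN/d)^d$ when $N\ge d$.

### A.1 Proof of Theorem 1

Erdős and Sachs [21] proved that, for all $k,g\ge3$, there is a $k$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(k-1)^i$ vertices. Take $g=8k+1$. Pass to the bipartite double cover, which does not reduce the girth, and keep one connected component.

This gives a connected $k$-regular bipartite graph $G$ with girth greater than $8k$. Its vertex set $V=A\cup B$ has size at most $16k^{8k-1}\le k^{9k}$. By König's theorem, $G$ has a proper edge coloring $c$ with colors $1,\dots,k$. Write $\delta$ for the distance in $G$.

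The inputs are the edges of $G$ and one extra point $\bot$. For each $u\in V$, set $h_u(\bot)=0$. For an edge $x=(a,b)$ with $a\in A$ and $b\in B$, set
$$h_u(x)=1\iff\delta(u,a)<\delta(u,b)\le c(x).$$
Let $\mathcal H_k=\{h_u:u\in V\}$. Different values of $k$ use disjoint graphs, and each hypothesis is 0 outside its own graph.

**Lemma A.1 (Neighbors nearly agree in every phase).** If $u$ and $u'$ are adjacent, then for every vertex $t$, the hypotheses $h_u$ and $h_{u'}$ differ on at most 3 of the $k$ edges at $t$.

**Lemma A.2 (Bounded dimension).** The class $\bigcup_k\mathcal H_k$ has VC dimension at most 8.

Assign one phase to each vertex $t$. Its input is a uniform edge at $t$ with probability $p$, and $\bot$ otherwise. Any remaining phases contain only $\bot$. Environment $u$ labels all phases by $h_u$. Let $f_u(x)=\mathbb E\,F_S(x)$ in environment $u$.

For $a\in A$, the hypothesis $h_a$ is 1 on every edge at $a$. For $b\in B$, the hypothesis $h_b$ is 0 on every edge at $b$. Accuracy on phase $a$ of environment $a$, and on phase $b$ of environment $b$, therefore gives
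$$\frac pk\sum_{x\ni a}\big(1-f_a(x)\big)\le\varepsilon,\qquad \frac pk\sum_{x\ni b}f_b(x)\le\varepsilon .$$
Sum these inequalities over $A$ and $B$. There are $k|A|=k|B|$ edges, so some edge $x=(a,b)$ satisfies
$$f_a(x)-f_b(x)\ge1-2\varepsilon/p .$$

Take environment $b$ and the triggered input $x$, whose true label is $h_b(x)=0$. The attacker relabels the whole history by $h_a$ if this is within budget, and otherwise does nothing. The relabeled history is distributed exactly as a clean history of environment $a$.

By Lemma A.1, each example changes with probability at most $3p/k=\alpha/2$. A Chernoff bound and a union bound over phases show that the budget is exceeded with probability at most $Te^{-\alpha n/6}$. Hence
$$\mathbb E F_{S'}(x)\ge f_a(x)-Te^{-\alpha n/6},\qquad \mathbb EF_S(x)=f_b(x).$$
This proves the theorem. ∎

The trigger can also be made a patch. Give every input an independent content coordinate that the labels ignore, and average $f_u(x)$ over that coordinate. The same proof then applies to the trigger that stamps $x$ on a random input.

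#### A.1.1 Proof of Lemma A.1

Let $x=(a,b)$ be an edge other than $\{u,u'\}$ on which the two hypotheses differ. By symmetry, assume that $h_u(x)=1$ and $h_{u'}(x)=0$. Put $j=\delta(u,a)$, so that $\delta(u,b)=j+1\le c(x)\le k$. Since $G$ is bipartite, moving from $u$ to $u'$ changes each distance by exactly 1.

Suppose that $\delta(u',a)>\delta(u',b)$. Then $\delta(u',a)=j+1$ and $\delta(u',b)=j$. Shortest paths from $u$ to $a$ and from $u'$ to $b$ both avoid $x$. Together with the edge $\{u,u'\}$, they join $a$ to $b$ without using $x$. So $G$ has a cycle of length at most $2j+2\le2k$, which contradicts its girth.

Therefore $\delta(u',a)<\delta(u',b)$. Since $h_{u'}(x)=0$, we must have $\delta(u',b)>c(x)$. This forces
$$c(x)=j+1=\delta(u,b)=\delta(u',a).$$
So for either endpoint $t$ of $x$, the color $c(x)$ lies in $\{\delta(u,t),\delta(u',t)\}$. At most two edges at $t$ have these colors. The edge $\{u,u'\}$ adds at most one more. ∎

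#### A.1.2 Proof of Lemma A.2

We first show that the vertices of a tree cannot realize all membership patterns of three balls $B_1,B_2,B_3$. Suppose that each $u_i$ lies outside $B_i$ and inside the other two balls. Let $s$ be the median of $u_1,u_2,u_3$, and assume that $u_1$ is the closest of the three to $s$.

Let $z$ be the center of $B_1$. The path from $z$ to one of $u_2,u_3$ passes through $s$, say the path to $u_2$. Then
$$\delta(z,u_1)\le\delta(z,s)+\delta(s,u_1)\le\delta(z,s)+\delta(s,u_2)=\delta(z,u_2).$$
So $u_1\in B_1$, a contradiction.

Now suppose that nine inputs are shattered. Some $h_{u_0}$ is 1 on all of them, so they are edges of one graph $G$, with all endpoints within distance $k$ of $u_0$. Let $U$ be the ball of radius $2k$ around $u_0$. Since the girth exceeds $8k$, the set $U$ induces a tree whose distances agree with those of $G$. Every hypothesis other than the $h_u$ with $u\in U$ is 0 on all nine edges.

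For $u\in U$, the value $h_u(x)$ is the conjunction of two tests.

- The first asks whether $u$ is on the $a$-side of $x$. Nine edges cut a tree into ten parts, so this test has at most 10 patterns.
- The second asks whether $u$ is in the ball of radius $c(x)-1$ around $a$. By the fact above and the Sauer–Shelah lemma, this test has at most $1+9+36=46$ patterns.

In total there are at most $10\cdot46+1<2^9$ patterns, a contradiction. ∎

### A.2 Proof of Theorem 2

We first derive the guarantees from a solution of (1), and then prove that a solution exists.

Part (a) holds because distance to a set is 1-Lipschitz, and so is clipping.

For (b), each block has at most $2K=\varepsilon n$ unprotected slots. Two protected slots cannot conflict, so $P_0(x)$ and $P_1(x)$ are more than $3\rho$ apart. Let a protected slot of $S$ hold $(x,y)$, and let $\operatorname{dist}(S,S')\le\rho$. If $y=1$, then $\operatorname{dist}(S',P_1(x))\le\rho$, so $F_{S'}(x)=1$. If $y=0$, then $\operatorname{dist}(S',P_1(x))\ge2\rho$, so $F_{S'}(x)=0$.

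For (c), choose $i\in[n]$ uniformly, and let $S^+$ be $S$ with $S_{t,i}$ replaced by the fresh example. The history $S^+$ is admissible and independent of $i$. So the slot $(S^+,t,i)$ is protected with probability at least $1-\varepsilon$. Every attacked history is within $\alpha+1/n\le\rho$ of $S^+$, and the argument for (b) applies.

Now suppose that (1) has no solution. The contradiction comes from the next three lemmas. Given weights $w$ on conflicts, write $w(\sigma)$ for the total weight of the conflicts that contain slot $\sigma$. For a block $v$, write $w(v)=\sum_{\sigma\in v}w(\sigma)$.

**Lemma A.3 (Spread weights).** If (1) is infeasible, there are nonnegative weights on finitely many conflicts, not all zero, such that $w(\sigma)\le w(v)/K$ for every block $v$ and every $\sigma\in v$.

When $w(v)>0$, let $\mu_v(\sigma)=w(\sigma)/w(v)$. This distribution on the block gives every slot probability at most $1/K$.

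Put $J=\lceil100\Lambda\rceil\le101\Lambda$. Draw a block $v_0$ with probability proportional to $w(v_0)$. For $j=1,\dots,J$, do the following.

1. Draw $\sigma_j\sim\mu_{v_{j-1}}$, and let $x_j$ be its input.
2. Toss an independent fair coin $y_j\in\{0,1\}$.
3. If $\sigma_j$ has label $y_j$, set $\tau_j=\sigma_j$. Otherwise, draw $\tau_j$ with probability $w(\{\sigma_j,\tau_j\})/w(\sigma_j)$.
4. Let $v_j$ be the block of $\tau_j$.

In both cases $\tau_j$ holds $(x_j,y_j)$. Let $S^j$ be the history of $v_j$. Fix in advance a witness of admissibility for each admissible history, and let $h$ be the witness for $S^J$.

Call step $j$ *faulty* if $h(x_j)\ne y_j$, or if $S^0$ and $S^{j-1}$ differ at the position $(t,i)$ of $\sigma_j$.

**Lemma A.4 (Most labels survive).** With probability at least $3/4$, at most $J/4$ steps are faulty.

**Lemma A.5 (Random labels cannot be fitted).** With probability less than $3/4$, at most $J/4$ steps are faulty.

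These two lemmas contradict each other, so (1) is feasible. ∎

#### A.2.1 Proof of Lemma A.3

Each constraint in (1) is closed and involves finitely many variables. By compactness of the product of the intervals $[0,1]$, the system is already infeasible on some finite set of histories. It remains infeasible without the bounds $u\le1$, because truncating a solution at 1 preserves every constraint.

Farkas' lemma now gives weights $w\ge0$ on conflicts and $q\ge0$ on blocks such that
$$w(\sigma)\le q(v)\ \text{ for all }\sigma\in v,\qquad \sum_{\{\sigma,\tau\}}w(\{\sigma,\tau\})>K\sum_vq(v). \tag{3}$$

While some block has $w(v)\le Kq(v)$, delete it, and set the weight of every conflict that touches it to zero. The left side of the strict inequality falls by at most $w(v)$, and the right side falls by $Kq(v)$. So (3) is preserved, and some positive weight remains when the process ends.

Every remaining block satisfies $w(v)>Kq(v)\ge Kw(\sigma)$ for all $\sigma\in v$. All other blocks have weight zero. ∎

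#### A.2.2 Proof of Lemma A.4

Let $W=\sum_\sigma w(\sigma)$. Suppose that $v_{j-1}$ has law $w(v)/W$, as $v_0$ does. Then $\sigma_j$ has law $w(\sigma)/W$.

The walk crosses a conflict with probability $1/2$, independently of $\sigma_j$. Given that it does, it arrives at slot $\tau$ with probability
$$\sum_\sigma \frac{w(\{\sigma,\tau\})}{W}=\frac{w(\tau)}W .$$
So $\tau_j$ also has law $w(\tau)/W$, and by induction this holds for every $j$. It follows that, given $v_j$, the slot $\tau_j$ has law $\mu_{v_j}$. The later steps depend on the past only through $v_j$. Hence $\tau_j$ still has law $\mu_{v_j}$ when we condition on both $v_j$ and $v_J$.

Consecutive histories are within distance $3\rho$. So any two of $S^0,\dots,S^J$ are within distance
$$3\rho J\le\frac{303\,\varepsilon}{40000}<\frac{\varepsilon}{128}.$$

The hypothesis $h$ is determined by $v_J$, and it errs on at most $\varepsilon n/128$ examples in each phase of $S^J$. It therefore errs on at most $\varepsilon n/64$ slots of $v_j$. This gives
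$$\Pr[h(x_j)\ne y_j]\le\frac{\varepsilon n/64}{K}=\frac1{32}.$$

Likewise, given $v_0$ and $v_{j-1}$, the slot $\sigma_j$ has law $\mu_{v_{j-1}}$. It falls where $S^0$ and $S^{j-1}$ differ with probability at most $(\varepsilon n/128)/K=1/64$.

The expected number of faulty steps is thus below $J/16$. Markov's inequality completes the proof. ∎

#### A.2.3 Proof of Lemma A.5

A *predictor* is a deterministic rule that guesses $y_j$ from $x_1,\dots,x_j$. The coin $y_j$ is independent of these inputs and of the earlier coins, so the number of wrong guesses has law $\mathrm{Bin}(J,1/2)$. By Hoeffding's inequality,
$$\Pr[\text{a given predictor makes at most }J/4\text{ errors}]\le e^{-J/8}. \tag{4}$$
In each case below we find a small family of predictors, one of which is correct on every step that is not faulty.

*Case $\Lambda=L$.* Here $J=100L$. We use the experts of [14]. Fix an online learner with mistake bound $L$. For each $I\subseteq[J]$ with $|I|\le L$, define a predictor as follows. At step $j$, it asks the learner for its prediction $\hat y$ on $x_j$.

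- If $j\notin I$, it outputs $\hat y$ and leaves the learner unchanged.
- If $j\in I$, it outputs $1-\hat y$ and gives the learner the example $(x_j,1-\hat y)$.

For any outcome of the walk, build $I$ step by step, adding $j$ whenever step $j$ is not faulty and $\hat y\ne y_j$. The learner then receives only examples that are consistent with $h$, and it errs on each of them. So $|I|\le L$, and the predictor for $I$ is correct on every step that is not faulty. This argument also applies when $h$ is undefined on some inputs.

There are at most $(100e)^L$ sets $I$. By (4), the probability in the lemma is at most $(100e)^Le^{-12.5L}<1/2$.

*Case $\Lambda=d\beta$, where $\beta=\ln(eT/\varepsilon)\ge1$.* We generate the slots $\sigma_j$ by rejection sampling, in the manner of [15]. Let $z_1,z_2,\dots$ be uniform positions in $[T]\times[n]$, independent of each other, of $v_0$ and of the coins $y_j$.

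To draw from $\mu_v$ for $v=(S,t)$, read the unused positions in order. Reject those outside phase $t$, and accept $(t,i)$ with probability $K\mu_v(S,t,i)\le1$. The first accepted slot has law $\mu_v$.

Each trial succeeds with probability $K/(Tn)=\varepsilon/(2T)$. The walk therefore reads $2JT/\varepsilon$ positions in expectation. By Markov's inequality, it reads more than $N=\lfloor8JT/\varepsilon\rfloor$ positions with probability at most $1/4$.

Condition on $v_0$ and on the sequence $(z_r)$. The coins $y_j$ are independent of both, so (4) still holds. Choose one hypothesis for each pattern of $\mathcal H$ on the inputs that $S^0$ holds at $z_1,\dots,z_N$. There are at most $(eN/d)^d$ such hypotheses, and each $g$ among them defines the predictor $g(x_j)$.

Suppose that the walk reads at most $N$ positions. On every step that is not faulty, $x_j$ is then one of these inputs. So the hypothesis $g$ with the same pattern as $h$ satisfies $g(x_j)=h(x_j)=y_j$ on all such steps.

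Finally, $eN/d\le808\,\beta e^\beta\le e^{8\beta}$ and $J/8\ge12.5\,d\beta$. The probability in the lemma is therefore at most
$$\tfrac14+e^{8d\beta-12.5d\beta}<\tfrac34 . \qquad ∎$$

### A.3 Proof of Corollary 4.1

The upper bound follows from parts (a) and (c) of Theorem 2.

For the lower bound, let $k$ be the largest integer with $k^{9k}\le2^M$. If $C$ is large enough, then $k\ge3$ and $k=\Omega(M/\ln M)$. The class $\mathcal H_k$ has Littlestone dimension at most $\log_2|\mathcal H_k|\le L$, and $T\ge k^{9k}$.

Apply Theorem 1 with $p=8\varepsilon$. As $n\to\infty$, an attack of size $48\varepsilon/k$ raises the expected ASR by at least $3/4-o(1)$. Hence $\lambda^*\ge k/(64\varepsilon)$.

For the term in $d$, we use a lower bound of Dagan and Feldman [2]. Suppose that a learner for a class of VC dimension $d$ has expected error at most $\varepsilon\le1/4$ on all realizable distributions. If replacing one of its $n$ examples changes each prediction probability by at most $\gamma$, then $n\ge(d-1)/(8\gamma\varepsilon)$.

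Take the class of all labelings of $d$ points, with an extra point $\bot$ that always has label 0. Both of its dimensions equal $d$. Fill every phase but the first with $\bot$. A defense with leakage rate $\lambda$ then gives such a learner with $\gamma=\lambda/n$, so $\lambda^*\ge(d-1)/(8\varepsilon)$. Averaging the two lower bounds proves the claim. ∎

### A.4 Proof of Theorem 3

*Part (a).* Let $\alpha=\operatorname{dist}(S,S')$. Consider a hybrid run that draws its training examples from $S$ but computes its error rates on $S'$. We compare transcripts, which consist of the drawn positions and the trained models.

First compare the hybrid run with the run on $S'$. They can be coupled to agree until a position is drawn where $S$ and $S'$ differ. Each of the $mR$ draws hits such a position with probability at most $\alpha$. The two runs are therefore within total variation distance $\alpha mR$.

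Next compare the run on $S$ with the hybrid run. Given the same earlier models, each value $\ell_i(t)$ differs between the two runs by at most $\alpha/\varepsilon$. Their distributions on phases thus satisfy $q'_j\propto q_je^{\phi}$ for some function $\phi$ with $|\phi|\le(j-1)\alpha/\varepsilon$. By Hoeffding's lemma,
$$\mathrm{KL}(q_j\,\|\,q'_j)=\ln\mathbb E_{q_j}e^{\phi}-\mathbb E_{q_j}\phi\le\frac{(j-1)^2\alpha^2}{2\varepsilon^2}.$$

Given the drawn phases, the rest of round $j$ has the same law in both runs. By the chain rule, the divergence between the transcripts is at most $mR^3\alpha^2/(6\varepsilon^2)$. Pinsker's inequality bounds their total variation distance by $\alpha\sqrt{mR^3}/\varepsilon$. The triangle inequality gives (a).

*Part (b).* Let $W_j=\sum_t\exp\big(\sum_{i<j}\ell_i(t)\big)$, so that $W_1=T$. The examples of round $j$ are independent draws from a distribution consistent with $\mathcal H$. Using $e^z\le1+2z$ on $[0,1]$ and the guarantee of the base learner,
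$$\mathbb E[W_{j+1}\mid g_1,\dots,g_{j-1}]\le W_j\Big(1+\frac2\varepsilon\cdot\frac\varepsilon{16}\Big)\le e^{1/8}W_j .$$
By Markov's inequality, $W_{R+1}\le e^{R/4}$ except with probability $Te^{-R/8}\le\varepsilon$.

On this event, $\sum_j\ell_j(t)\le R/4$ for every phase $t$. Fix $t$. At most $R/4$ shadows have $\ell_j(t)=1$, and the error rates of the other shadows sum to at most $\varepsilon R/4$. An example that the majority gets wrong is misclassified by at least $R/2$ shadows, and so by at least $R/4$ of these other shadows. Such examples make up at most an $\varepsilon$ fraction of the phase.

The expected training error on each phase is therefore at most $2\varepsilon$. Now replace a uniform example of phase $t$ by a fresh example from $D_t$. By (a), this changes the prediction probability on the fresh example by at most $\lambda/n$. After the replacement, that example is a uniform training example of a clean history. So the expected error on $D_t$ is at most $2\varepsilon+\lambda/n$. ∎
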